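\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[letterpaper,textheight=9in,textwidth=5.7in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pl}{\mathcal{P}}

\title{\bfseries Smooth Bandit Optimization:\\ An Elementary Proof by Interpolated Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit cumulative regret minimization for a reward function on $[0,1]^d$ that is H\"older smooth with an arbitrary exponent $\alpha$. Liu, Wang and Singh showed that regret $\tilde O(D\,T^{\frac{d+\alpha}{d+2\alpha}})$ is attainable with high probability, where $D$ is the number of coefficients of a local Taylor polynomial. They run a misspecified linear bandit algorithm in every bin of a partition. We prove the same guarantee, under the same assumptions and with smaller logarithmic factors, without linear bandit theory. Our algorithm is successive elimination on a fine grid, with one change: in each bin at most $D$ of the surviving points are queried, and the others receive interpolated rewards. The proof uses Cramer's rule, Markov's bound on the derivative of a polynomial, and a scalar sub-Gaussian tail bound. It needs no regression, confidence ellipsoid, potential function or optimal design.
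\end{abstract}

\section{Introduction}

In a continuum-armed bandit problem, a learner queries an unknown function $f:[0,1]^d\to\mathbb R$ at points $x_1,\dots,x_T$ and sees each value with noise. Every query costs its shortfall from the maximum of $f$, and the total cost is the regret $R(T)$. When $f$ is H\"older with exponent $\alpha\le1$, it is enough to cut the cube into $n$ bins and treat each bin as one arm. For large $\alpha$ this is wasteful, because it matters where in a bin the learner plays.

\citet{liu2021} solved the problem for all $\alpha$. Their main theorem (Section 3.3.1 of their paper) gives an algorithm, UCB-Meta, that uses $n$ equal cubic bins and satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:target}
R(T)=O\Big(D\ln T\sqrt{nT\ln(T^2n/\delta)}+D\,Ln^{-\alpha/d}\,T\sqrt{\ln T}\Big).
\end{equation}
Here $D$ is the dimension of the space of polynomials of degree less than $\alpha$.\footnote{They write $d(\alpha)$, which for $\alpha>1$ omits the constant monomial and equals $D-1$. In all cases $D\le 2d(\alpha)$.} The H\"older constant $L$ and the noise level $\sigma$ are treated as constants. Tuning $n$ gives $\tilde O(D\,T^{\frac{d+\alpha}{d+2\alpha}})$, in which the exponent of $T$ is optimal.

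The purpose of this paper is to reach \eqref{eq:target}, including its linear dependence on $D$, by the textbook argument for finitely many arms. That argument pulls every surviving arm once, updates the averages, and drops the arms that have fallen behind. On a fine grid, pulling every arm is far too expensive. We show that $nD$ well-chosen survivors can stand in for all of them.

\subsection{Related Works}

\paragraph{Optimism in Bins.}
The partition into bins and the local Taylor approximation that we use are those of \citet{liu2021}. \citet{wang2021} take a similar approach to dynamic pricing. The analysis of UCB-Meta adapts the confidence ellipsoids of \citet{dani2008}. The shortest version of it that we know uses the self-normalized inequality and the elliptical potential lemma of \citet{abbasi2011}, with the correction for misspecification of \citet{lattimore2020}.

\paragraph{Elimination and Optimal Design.}
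Successive elimination is due to \citet{evendar2006}. For misspecified linear bandits, \citet{lattimore2020} eliminate in phases of doubling length. Each phase fits least squares on a rounded near-optimal design, whose existence rests on the theorem of \citet{kiefer1960} and a bound on the size of its support. Applying this in every bin is a second route to \eqref{eq:target}. Handling a continuous domain by a union bound over a fine grid is also standard \citep{srinivas2010}.

\paragraph{Points of Maximal Determinant.}
Our Lemma~\ref{lem:nodes} is classical. Its points are called Fekete nodes in approximation theory and a barycentric spanner in online learning \citep{awerbuch2008}. Two earlier works choose such points from the surviving set of an elimination algorithm, and they are the closest to ours. \citet{liu2024} do so for linear bandits, with ridge regression and phases of length $\tilde O(D^3/\Delta^2)$ at accuracy $\Delta$. This corresponds to regret $\tilde O(D^{3/2}\sqrt T)$. Appendix G of the preprint \citet{matern2027} queries the Fekete nodes of the surviving set in each box, interpolates, and eliminates, in order to optimize smooth functions from exact feedback. We claim no novelty for this way of choosing queries.

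\subsection{Our Contributions}

\begin{enumerate}
\item We give a short, elementary proof that \eqref{eq:target} is attainable, with explicit constants and smaller logarithmic factors.
\item What we add to the works above is the treatment of noise. Each node is queried once, and the interpolated values are averaged over time like ordinary rewards, even though the nodes keep changing. This removes both regression and doubling phases. At any one point, interpolation amplifies the noise by at most $\sqrt D$, which gives the factor $D$ of \eqref{eq:target} rather than $D^{3/2}$.
\end{enumerate}

The simplification comes from changing the algorithm, while its inputs and the assumptions stay the same. Proposition~\ref{prop:meta} shows that the outer layer of UCB-Meta can be kept. We do not reanalyze its ridge-regression inner layer, and we do not treat adaptation to unknown $\alpha$.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app}.

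\section{Problem Formulation}\label{sec:problem}

Let $\X=[0,1]^d$ and let $x^*$ maximize $f$ on $\X$. The regret is
\[
R(T)=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).
\]
Fix $\alpha>0$ and let $l$ be the largest integer strictly below $\alpha$. Write $\Pl$ for the space of polynomials in $d$ variables of total degree at most $l$, and $D=\binom{d+l}{l}$ for its dimension.

\begin{definition}
The class $\Sigma(\alpha,L)$ consists of the $l$ times continuously differentiable functions $f$ on $\X$ whose degree-$l$ Taylor polynomial $P_y$ at $y$ satisfies\footnote{This inequality is part of the definition in \citet{liu2021}, and it is the property their proof uses. If one assumes only that the derivatives of order $l$ are H\"older with constant $L$, then $L$ should be read as $Ld^l/l!$ in both papers.}
\[
|f(x)-P_y(x)|\le L\|x-y\|_\infty^\alpha\qquad\text{for all }x,y\in\X.
\]
\end{definition}

\paragraph{Assumptions} These are the assumptions of \citet{liu2021}.
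\begin{description}
\item[G1.] $|f|\le1$ on $\X$.
\item[G2.] $f\in\Sigma(\alpha,L)$ for a constant $L>0$.
\item[G3.] A query at $x$ returns $f(x)+\eta$. The noise variables are i.i.d., and $\mathbb E e^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{description}
Throughout, $T\ge2$ and $0<\delta<1$.

\section{Elimination Algorithm and Analysis}\label{sec:alg}

\subsection{Algorithm Overview}

We discretize at two scales. For an integer $k\ge1$, cut $\X$ into $n=k^d$ closed cubes of side $1/k$, called \emph{bins}. Cut each bin further into cubes of side $1/(kD^2T)$. The centers of these small cubes are the \emph{arms}, and we call the set of arms $G$. Every arm lies in exactly one bin. Put
\[
K=|G|=n(D^2T)^d,\qquad \epsilon=L(2k)^{-\alpha}.
\]
The number $K$ is huge, but it will enter the regret only through its logarithm.

\begin{lemma}\label{lem:grid}
Assume G1 and G2. For every bin $B$ there is $p_B\in\Pl$ with $|f-p_B|\le\epsilon$ on $B$. Moreover, $f(x^*)-\max_G f\le3\epsilon+1/T$.
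\end{lemma}

The proof is in Appendix~\ref{app:grid}.

\subsection{The Interpolated Rewards}

The next lemma lets a few arms stand in for the rest. It assumes nothing about the shape of $S$, which matters because elimination can leave very irregular sets.

\begin{lemma}\label{lem:nodes}
Every finite nonempty $S\subset\mathbb R^d$ has nodes $z_1,\dots,z_q\in S$, with $1\le q\le D$, and weights $a_1,\dots,a_q:S\to[-1,1]$ such that
\[
p(x)=\sum_{i=1}^q a_i(x)\,p(z_i)\qquad\text{for all }p\in\Pl\text{ and }x\in S.
\]
\end{lemma}

The proof is in Appendix~\ref{app:nodes}. If queries at the nodes return $y_1,\dots,y_q$, we call $\sum_i a_i(x)y_i$ the \emph{interpolated reward} of $x$.

\subsection{The Elimination Algorithm}

Algorithm~\ref{alg:main} is successive elimination run on interpolated rewards. We call one iteration of its outer loop a \emph{sweep}. The confidence radius after $r$ sweeps is
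\begin{equation}\label{eq:radius}
w_r=(D+1)\epsilon+\sigma\sqrt{2D\Lambda/r},\qquad\text{where }\Lambda=\ln(2KT/\delta).
\end{equation}

\begin{algorithm}[ht]
\caption{Successive elimination with interpolated rewards}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\alpha$, $L$, $\sigma$, $d$, horizon $T$, failure probability $\delta$, bins per side $k$.
\STATE $S_1=G$.
\FOR{$r=1,2,\dots$ (halting at the $T$-th query)}
  \FOR{each bin $B$ that meets $S_r$}
    \STATE Take the nodes $z_i$ and weights $a_i$ of Lemma~\ref{lem:nodes} for the set $S_r\cap B$.
    \STATE Query each $z_i$ once and observe $y_i$.
    \STATE Set $Y_r(x)=\sum_i a_i(x)y_i$ for every $x\in S_r\cap B$.
  \ENDFOR
  \STATE Set $\hat f_r(x)=\frac1r\sum_{j=1}^rY_j(x)$ for every $x\in S_r$.
  \STATE $S_{r+1}=\{x\in S_r:\ \hat f_r(x)\ge\max_{S_r}\hat f_r-2w_r\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Regret Analysis of Algorithm~\ref{alg:main}}

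\begin{theorem}\label{thm:main}
Assume G1--G3. For every $k\ge1$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
R(T)\le16\sigma D\sqrt{nT\Lambda}+11D\epsilon T+3\sqrt{nDT}.
\end{equation}
\end{theorem}

The idea is as follows. Since the weights lie in $[-1,1]$, an interpolated reward has bias at most $(D+1)\epsilon$ and noise level at most $\sigma\sqrt D$. Hence the arms that survive $r$ sweeps are within $4w_r$ of the best arm. Only survivors are queried, and a sweep takes at most $nD$ queries, so by round $t$ at least about $t/(nD)$ sweeps have been completed. The full proof is in Appendix~\ref{app:main}.

For fixed $d$ and $\alpha$ we have $\Lambda=O(\ln(nT/\delta))$, so \eqref{eq:main} saves a factor $\ln T$ in the first term of \eqref{eq:target} and a factor $\sqrt{\ln T}$ in the second. The next statement confirms that nothing is lost when $d$ or $\alpha$ is large.

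\begin{corollary}\label{cor:rate}
Let $C=5+48\sigma+11L$ and $H=\sqrt{\ln^2T+\ln(1/\delta)}$. Whenever G1 and \eqref{eq:main} hold,
\begin{equation}\label{eq:uniform}
R(T)\le CD\big(H\sqrt{nT}+(2k)^{-\alpha}T\big).
\end{equation}
In particular, \eqref{eq:target} holds for every $n=k^d$, with a constant depending only on $\sigma$ and $L$. The choice $k=\lfloor T^{1/(d+2\alpha)}\rfloor$ gives
\[
R(T)\le C(H+1)\,D\,T^{\frac{d+\alpha}{d+2\alpha}}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:rate}.

\subsection{The Two-layer Variant}

Algorithm~\ref{alg:main} needs no meta-algorithm. The same argument nevertheless applies when bins are selected by the rule of UCB-Meta.

\begin{proposition}\label{prop:meta}
Assume G1--G3. In each bin $B$ run a separate copy of Algorithm~\ref{alg:main}, with $S_1=G\cap B$ and the radii \eqref{eq:radius}. A copy that has completed $r$ sweeps reports the index $U_B=\max_{S_r}\hat f_r+w_r$, or $U_B=\infty$ if $r=0$. In each round, let a copy with the largest index make its next query. Then \eqref{eq:main} holds with probability at least $1-\delta$.
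\end{proposition}

The proof is in Appendix~\ref{app:meta}.

\subsection{Discussion}

Table~\ref{tab} lists what each route to \eqref{eq:target} requires. In an optimistic least-squares method, the weight of an observation depends on later queries, and hence on that observation's own noise. Self-normalized concentration is there to handle this dependence. Phased elimination avoids it by fixing a long design in advance and starting afresh in each phase. In Algorithm~\ref{alg:main}, the weight $a_i(x)$ is fixed before the observation is made and is never revised, so a scalar tail bound suffices. There is also no parameter vector whose norm must be bounded.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
& Optimism & Optimal design & This paper\\
\midrule
Estimator & ridge regression & least squares per phase & running average\\
Noise & self-normalized bound & scalar bound on a net & scalar bound on a grid\\
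Exploration & elliptical potential & Kiefer--Wolfowitz, & Cramer's rule\\
& & small support, rounding & \\
\bottomrule
\end{tabular}
\caption{Ingredients of the three arguments.}\label{tab}
\end{table}

The simplicity has two costs. Optimal design gives $\sqrt D$ in the bias term, where \eqref{eq:target} and \eqref{eq:main} have $D$. Also, Algorithm~\ref{alg:main} stores $K$ averages and maximizes determinants exactly. Its running time is polynomial in $T$ for fixed $d$ and $\alpha$ and $n\le T$, but it is not meant to be practical.

\subsection{Comparison with Existing Lower Bound}

As \citet{liu2021} observe, the simple-regret lower bound of \citet{wang2018} implies that the worst-case expected regret is $\Omega(T^{\frac{d+\alpha}{d+2\alpha}})$. For fixed $d$ and $\alpha$, Theorem~\ref{thm:main} with $\delta=1/T$ and $k=\lceil(T/\ln T)^{1/(d+2\alpha)}\rceil$ gives
\[
\mathbb E R(T)=O\Big(T^{\frac{d+\alpha}{d+2\alpha}}(\ln T)^{\frac{\alpha}{d+2\alpha}}\Big),
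\]
which is within a factor $O(\sqrt{\ln T})$ of that bound. \citet{paquier2026} obtain an upper bound of the same order in the easier model where the learner pays for its recommendations and may query anywhere for free. We make no claim that the logarithm is necessary.

\section{Conclusion}\label{sec:conclusion}

The optimal regret exponent for H\"older bandits follows from the finite-armed elimination argument, once a pull of every surviving arm is replaced by $D$ queries per bin and interpolation. A natural next question is whether an equally short argument can dispense with the fine grid and still keep the regret linear in $D$.

\appendix
\section{Proofs for the main document}\label{app}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

We use A.~A.~Markov's inequality \citep[Section 5.1]{borwein1995}: if a real univariate polynomial of degree at most $l$ has absolute value at most $M$ on an interval of length $h$, then its derivative has absolute value at most $2l^2M/h$ there.

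\begin{proof}
Let $p_B$ be the Taylor polynomial of $f$ at the center of $B$. Then $|f-p_B|\le\epsilon$ on $B$ by G2.

Now let $B$ contain $x^*$. Since $|p_B|\le1+\epsilon$ on $B$, each first partial derivative of $p_B$ is bounded by $2l^2k(1+\epsilon)$ on $B$. Some arm $x\in B$ has $\|x-x^*\|_\infty\le1/(2kD^2T)$, so
\[
f(x^*)-f(x)\le2\epsilon+\frac{dl^2(1+\epsilon)}{D^2T}\le3\epsilon+\frac1T .
\]
The last step uses $dl\le D$, which holds because $\Pl$ contains the powers $1,\dots,l$ of each coordinate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nodes}}\label{app:nodes}

\begin{proof}
Let $p_1,\dots,p_q$ be a basis of the space of restrictions of $\Pl$ to $S$, and put $\phi(x)=(p_1(x),\dots,p_q(x))$. By linear independence, the vectors $\phi(x)$, $x\in S$, span $\mathbb R^q$. Choose $z_1,\dots,z_q\in S$ to maximize $|\det(\phi(z_1),\dots,\phi(z_q))|$. The maximum is positive, so we can write $\phi(x)=\sum_i a_i(x)\phi(z_i)$, which gives the claimed identity. By Cramer's rule, $a_i(x)$ is the determinant with $z_i$ replaced by $x$, divided by the original determinant. Hence $|a_i(x)|\le1$.
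\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The empirically best arm always survives, so each sweep makes between $1$ and $nD$ queries. For the analysis, let the algorithm continue for $T$ full sweeps. This does not change its first $T$ queries.

\emph{Step 1: the averages are accurate.}
Let $x\in S_r\cap B$, and write $y_i=f(z_i)+\eta_i$ for the observations made in $B$ during sweep $r$. Since the weights reproduce $p_B$,
\[
Y_r(x)-f(x)=\Big[\sum_i a_i(x)(f-p_B)(z_i)-(f-p_B)(x)\Big]+\xi_r(x),
\qquad \xi_r(x)=\sum_i a_i(x)\eta_i .
\]
The bracket has absolute value at most $(D+1)\epsilon$. Put $\xi_r(x)=0$ for $x\in G\setminus S_r$.

The set $S_r$ and the weights are determined before sweep $r$, and $\sum_i a_i(x)^2\le D$. So for each fixed arm $x$, G3 gives
\[
\mathbb E\big[e^{\lambda\xi_r(x)}\mid\text{sweeps }1,\dots,r-1\big]\le e^{\lambda^2\sigma^2D/2}.
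\]
Conditioning successively, $\mathbb E\exp(\lambda\sum_{j\le r}\xi_j(x))\le e^{\lambda^2\sigma^2Dr/2}$. By the Chernoff bound, $|\sum_{j\le r}\xi_j(x)|$ exceeds $\sigma\sqrt{2Dr\Lambda}$ with probability at most $2e^{-\Lambda}=\delta/(KT)$. Take a union bound over $x\in G$ and $r\le T$. An arm of $S_r$ belongs to all of $S_1,\dots,S_r$, so with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
|\hat f_r(x)-f(x)|\le w_r\qquad\text{for all }r\le T\text{ and }x\in S_r .
\end{equation}
Assume \eqref{eq:good} from now on.

\emph{Step 2: the survivors are good.}
Let $g$ maximize $f$ on $G$. If $g\in S_r$, then every $x\in S_r$ satisfies $\hat f_r(x)\le f(g)+w_r\le\hat f_r(g)+2w_r$, so $g\in S_{r+1}$. Thus $g$ is never eliminated, and every $x\in S_{r+1}$ satisfies
\begin{equation}\label{eq:survive}
f(x)\ge\hat f_r(x)-w_r\ge\hat f_r(g)-3w_r\ge f(g)-4w_r .
\end{equation}

\emph{Step 3: summing over rounds.}
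The rounds $t\le nD$ cost at most $2\min(nD,T)\le2\sqrt{nDT}$ in total. A round $t>nD$ belongs to a sweep $r+1$ with $r\ge1$. Then $x_t\in S_{r+1}$ and $t\le(r+1)nD\le2rnD$. By \eqref{eq:survive}, Lemma~\ref{lem:grid} and \eqref{eq:radius},
\begin{equation}\label{eq:round}
f(x^*)-f(x_t)\le4w_r+3\epsilon+\frac1T\le8\sigma D\sqrt{\frac{n\Lambda}{t}}+11D\epsilon+\frac1T .
\end{equation}
Summing, and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $1\le\sqrt{nDT}$, gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

\begin{proof}
We always have $R(T)\le2T$, so \eqref{eq:uniform} is trivial unless $n\le T$ and $D\le T$. Note that $D=\binom{d+l}{l}\ge2^{\min(d,l)}$. If $k=1$ and $l<d$, then $D(2k)^{-\alpha}\ge2^{l-\alpha}\ge\frac12$, and \eqref{eq:uniform} is again trivial.

In the remaining cases $2^d\le\max(n,D)\le T$. Hence $d\le\log_2T$ and $K\le T^{3d+1}$, so
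\[
\Lambda\le6d\ln T+\ln(1/\delta)\le9H^2 .
\]
Substituting in \eqref{eq:main} and using $3\le5H$ gives \eqref{eq:uniform}.

Bound \eqref{eq:target} follows because $H=O\big(\ln T\sqrt{\ln(T^2n/\delta)}\big)$ and $(2k)^{-\alpha}\le n^{-\alpha/d}$. For the stated $k$ we have $k\le T^{1/(d+2\alpha)}\le2k$, so both $\sqrt{nT}$ and $(2k)^{-\alpha}T$ are at most $T^{\frac{d+\alpha}{d+2\alpha}}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:meta}}\label{app:meta}

\begin{proof}
Give each copy its own i.i.d.\ noise sequence, which does not change the law of the process. Step 1 of Appendix~\ref{app:main} applies to each copy, and the union bound is still over $KT$ pairs. So \eqref{eq:good} holds in all copies with probability at least $1-\delta$.

By Step 2, each copy keeps its own best arm, so $U_B\ge\max_{G\cap B}f$ at all times. The selected bin therefore has $U_B\ge f(g)$. Suppose that $x_t$ is the $s$-th query of this bin and $s>D$. Then its copy has completed $r\ge s/(2D)$ sweeps, and
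\[
f(x_t)\ge\hat f_r(x_t)-w_r\ge U_B-4w_r\ge f(g)-4w_r .
\]
Thus \eqref{eq:round} holds with $1/s$ in place of $n/t$. If bin $B$ makes $N_B$ queries in all, then $\sum_B\sum_{s\le N_B}s^{-1/2}\le2\sum_B\sqrt{N_B}\le2\sqrt{nT}$. At most $\min(nD,T)$ rounds have $s\le D$. Summing as in Step 3 gives \eqref{eq:main}.
\end{proof}

\end{document}
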